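# When Does the Cost Vector of the Approximate Linear Program Matter?

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask when the approximate linear program of a Markov decision process has the same solution for all cost vectors. Among architectures containing the constants, only state aggregation has this property for every process. For a given process with a long horizon, however, the property is typical. We prove that it holds with high probability after a small Gaussian perturbation of the costs and of any $d$ features. It suffices that the horizon exceed a polynomial in $d$, the inverse noise level, the time needed to leave a set of $d$ states, and the logarithm of the number of state-action pairs. For Gaussian data on $n$ states we find the exact limiting probability, with a threshold at horizon $d^2\sqrt{\log n}$.**

## I. Introduction

The approximate linear program (ALP) fits a linear combination of features to the optimal cost-to-go function of a Markov decision process (MDP) [1], [2]. Its solution generally depends on a cost vector, and several methods have been proposed for choosing that vector or reducing its influence [3]–[5]. De Farias and Weber [3] characterize good cost vectors by a fixed-point equation. They also find a case with nothing to choose. For features defined on a partition, the feasible set has a greatest element, which they call a "pointed polyhedron". They remark that this is special to partitions and leave generalizations open.

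We ask whether the *horizon* can produce the same structure for features that have nothing to do with a partition. It can. If no policy stays long in a small set of states, a small perturbation of any architecture and costs gives a pointed ALP at long horizons. The required horizon is only polylogarithmic in the number of states, so the result applies to exponentially large problems. Beyond that horizon, all rules for choosing a positive cost vector return the same answer. We also give lower bounds on the required horizon, and an example in which noise makes every cost vector bad.

## II. ALP and pointed polyhedra

### A. The approximate linear program

Consider an MDP with a set $S$ of $n$ states and $N$ state-action pairs. A pair $i=(x,a)$ has cost $g_i$ and next-state distribution $P_i\in\mathbb R^n$. The discount factor is $\alpha\in(0,1)$, the horizon is $H=1/(1-\alpha)$, the Bellman operator is $T$, and the optimal cost-to-go is $J^*$.

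There are $d=k+1\ge2$ features, one of which is the constant $e$. The others form $\Psi\in\mathbb R^{n\times k}$, with rows $\psi(x)^T$. We write $r=(r_0,w)$ and $\Phi r=r_0e+\Psi w$, and use $|\cdot|$ for the Euclidean norm. Given a distribution $c$ on $S$, the ALP is

$$\max_r\ c^T\Phi r\qquad\text{subject to}\qquad T\Phi r\ge\Phi r. \tag{1}$$

*Definition 1 (Pointed ALP):* The ALP is *pointed* if some feasible $r^*$ satisfies $\Phi r^*\ge\Phi r$ for all feasible $r$. Equivalently, one $r^*$ solves (1) for every $c$.

### B. Known results

Let $\varepsilon=\min_r\|J^*-\Phi r\|_\infty$. By [2], a solution of (1) satisfies $c^T(J^*-\Phi r)\le2H\varepsilon$. The loss of its greedy policy is at most $H\mu^T(J^*-\Phi r)$, where $\mu$ is that policy's discounted occupancy distribution. The fixed point of [3] is designed to make $c=\mu$. For a pointed ALP, the first bound holds for all $c$ at once, so one LP gives loss at most $2H^2\varepsilon$ from every state.

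The basic average-cost ALP has no cost vector, and its policy can be poor [6]. This does not settle our question. Its optimum can be nonunique or dual degenerate, and the cost vector can matter at every finite horizon, as in Example 1 below. We need a quantitative nondegeneracy bound.

The closest such bounds come from smoothed analysis. Spielman and Teng [7] perturb all LP coefficients independently and obtain bounds polynomial in the number of constraints. Bach and Huiberts [8] and Bach, Black, Huiberts and Kafer [9] combine large slacks with large multipliers, which they obtain from a random objective. Loff and Skomra [10] bound the smoothed Blackwell horizon of deterministic games by a polynomial in the number of states.

We borrow the division into slacks and multipliers, and Lemma 3 is in the spirit of the slack bounds in [8], [9]. The multipliers need a different argument. We must handle all cost vectors simultaneously, and feature noise reaches the constraints through an arbitrary transition matrix, so the noise in different rows can be linearly dependent. Our main tool is the divergence identity (8), which holds whatever these dependencies are.

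## III. The horizon and the cost vector

### A. Escape times and perturbations

*Definition 2 (Escape time):* The escape time $\tau$ is the supremum of the expected time to leave $D$, over all sets $D$ of at most $d$ states, all initial states in $D$, and all policies.

Thus $\tau$ is finite exactly when no policy can remain forever in a set of at most $d$ states. If no transition probability exceeds $1/(2d)$, then $\tau\le2$. For a deterministic MDP with no cycle of length at most $d$, we have $\tau\le d$. No mixing or irreducibility is required.

Take any $\bar g$ and $\bar\Psi$ with $|\bar g_i|\le1$ and $|\bar\psi(x)|\le1$, and set

$$g=\bar g+\sigma\xi,\qquad \Psi=\bar\Psi+\sigma G, \tag{2}$$

where all entries of $\xi$ and $G$ are independent standard Gaussians. The transitions and the constant feature are not perturbed. We fix $\eta\in(0,1)$ and assume

$$0<\sigma\le\big(\sqrt d+\sqrt{2\log(12N/\eta)}\big)^{-1}. \tag{3}$$

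Larger noise reduces to this case, because rescaling $g$ and $\Psi$ preserves pointedness. The letter $C$ denotes absolute constants.

### B. Long horizons

*Theorem 1 (Pointedness at long horizons):* Suppose $\tau<\infty$. With probability at least $1-\eta$, the ALP is pointed for every discount factor with

$$H\ \ge\ C\,\frac{d^{10}\tau^8(\log N)^{3/2}}{(\sigma\eta)^6}. \tag{4}$$

Moreover, the same $d$ constraints determine its greatest element for all these discount factors.

The exponents improve if the discount factor is fixed and the weights are of moderate size.

*Theorem 2 (Bounded weights):* Suppose $\tau<\infty$. Fix $\alpha$, a distribution $\nu$, and $W\ge1$. The probability that (1) with $c=\nu$ has a solution with $|w|\le W$, and yet is not pointed, is at most

$$\eta+C\,\frac{\tau W}{\sigma}\sqrt{\frac{d^3\log N}{H}}.$$

### C. Short horizons

If the horizon is fixed and the MDP is arbitrary, an elementary argument confirms the remark of [3].

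*Proposition 1:* Fix $\alpha$. The ALP is pointed for every MDP on $S$ if and only if the span of $\Phi$ is the span of the indicators of a partition.

For symmetric architectures, such as affine functions on a box, no dynamics can make pointedness typical at a short horizon.

*Theorem 3 (Symmetric features):* Suppose $\Phi$ has rank $d$ and $K=\operatorname{conv}\psi(S)$ is centrally symmetric. If $H<d/2$, then for any transition probabilities, the ALP is not pointed for almost every $g$.

In the simplest instance of (2), with $\bar g=0$ and $\bar\Psi=0$, the threshold can be computed exactly.

*Theorem 4 (Gaussian threshold):* Let each state have one action, leading to a uniformly random state. Let the entries of $g$ and $\Psi$ be independent standard Gaussians. Fix $d$, and let $n\to\infty$ with $\sqrt{2\log n}/H\to\theta\in(0,\infty)$. Then

$$\Pr(\text{pointed})\ \longrightarrow\ p_d(\theta)=\mathbb E\,(1-\theta/r_{\rm in})_+^{\,d-1}.$$

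Here $r_{\rm in}$ is the inradius of a simplex in $\mathbb R^{d-1}$ with standard Gaussian vertices, reweighted by its squared volume. Furthermore,

$$1-d^2\theta\ \le\ p_d(\theta)\ \le\ \frac{3}{d^2\theta}.$$

In this model $\tau\to1$. If the chain moves only with probability $1/M$ at each step, $\tau$ is multiplied by $M$. Up to a scaling of $g$, the new ALP is the original one with horizon $1+(H-1)/M$. Hence a horizon of order $\tau d^2\sqrt{\log n}$ can be necessary.

## IV. Examples

In both examples $d=2$ and $\sigma\to0$, and $O(\cdot)$ is meant in probability.

*Example 1 (The roles of $\sigma$ and $\tau$):* Take three blocks $j\in\{-1,0,1\}$ of three states each. The only action moves uniformly within the block, so $\tau=3$. Let $\bar\psi=j$ and $\bar g=|j|$. In the variables $(\lambda,v)=(1-\alpha)(r_0,w)$, the constraints read

$$\lambda+(j+O(\sigma H))v\le|j|+O(\sigma),$$

and $(1-\alpha)\Phi r=\lambda+(j+O(\sigma))v$.

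Suppose $\sigma H\to0$. With probability tending to one, both points $(-0.1,\pm1)$ are feasible. A greatest element would then have $\lambda\ge0.8+(1-o(1))|v|$, whereas the middle block forces $\lambda\le o(1)(1+|v|)$. So a horizon of order $1/\sigma$ is necessary. If each block is instead one absorbing state, the term $O(\sigma H)$ becomes $O(\sigma)$, and pointedness fails at every horizon. The assumption $\tau<\infty$ therefore cannot be dropped.

*Example 2 (Noise overrides the cost vector):* Take blocks $S_0,S_1$ of $m$ states each, and let $\bar\psi$ be the indicator of $S_1$. Transitions are uniform on the target block. In $S_0$ one stays, at cost $0$. In $S_1$ one either waits, at cost $1/2$, or moves to $S_0$, at cost $1$. Without noise and for $\alpha>1/2$, we have $J^*=\bar\psi$, and every positive cost vector gives the optimal policy.

Now add noise with $\sigma\ge1-\alpha$. After a change of intercept, the constraints from $S_0$ are $\lambda+G(x)w\le\xi(x)$. The objective is proportional to $\lambda+\beta w$, where

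$$\beta=\frac{\alpha}{m}\sum_{x\in S_0}G(x)+\frac{1-\alpha}{\sigma}\,c^T\Psi.$$

The convex hull of the points $(G(x),\xi(x))/\sqrt{2\log m}$, $x\in S_0$, tends to the unit disc. So for large fixed $m$ and small $\sigma$, the following holds with probability at least $0.9$. For every $c$ we have $|\beta|\le2$, and every maximizer under these constraints has $|w|\le1/4$ and $(1-\alpha)r_0=O(\sigma)$.

Such maximizers also satisfy the constraints from $S_1$, so they are the ALP solutions. Their greedy policies wait forever. Thus every cost vector loses at least $H/3$ from $S_1$, although $J^*$ is within $O(\sigma)$ of the architecture.

## V. Proofs of the results in Section III-B

We first study the undiscounted program. For $i=(x,a)$, let $z_i=e_x-P_i$, where $e_x$ is a coordinate vector. Let $Z$ have rows $z_i^T$, and put

$$v_i=\Psi^Tz_i,\qquad \Lambda(w)=\min_i\,(g_i-v_i^Tw).$$

An index attaining this minimum is *active* at $w$.

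Let $\mathcal E$ be the event that all $|g_i|\le2$ and all $|\psi(x)|\le2$. On $\mathcal E$ we have $|v_i|\le4$. Set $L=\sqrt{2\log2N}$. Gaussian concentration and (3) give

$$\Pr(\mathcal E^c)\le\eta/4,\qquad \mathbb E\|\xi\|_\infty\le L,\qquad \mathbb E\max_x|G(x)|\le\sqrt k+L\le dL.$$

*Lemma 1:* If $y$ is a distribution on at most $d$ pairs, then $|Z^Ty|^2\ge1/(d\tau^2)$.

*Proof:* Let $D$ be the set of states of these pairs. Let $t(x)$ be the maximal expected time to leave $D$ from $x$, with $t=0$ outside $D$. Then $z_i^Tt\ge1$ for every pair whose state is in $D$. Hence $t^TZ^Ty\ge1$, while $|t|\le\tau\sqrt d$. ■

*Lemma 2:* Almost surely, at most $d$ indices are active at any $w$. If $\Lambda$ has a maximizer $w^*$, then almost surely it is unique, its active set $B$ has $d$ elements, and $\operatorname{conv}\{v_i:i\in B\}$ is a simplex with $0$ in its interior.

*Proof:* Given $\Psi$, any $d+1$ of the equations $\lambda+v_i^Tw=g_i$ are almost surely inconsistent. Also, $\Psi^T$ is almost surely injective on the span of any $k$ of the $z_i$. By Lemma 1, no $k$ of the $v_i$ then have $0$ in their convex hull. At a maximizer, $0$ lies in the convex hull of the active $v_i$. Carathéodory's theorem gives the claim about $B$, and uniqueness follows from (5) below. ■

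When $w^*$ exists, define

$$\mathrm{gap}=\min_{i\notin B}\big(g_i-v_i^Tw^*-\Lambda(w^*)\big),\qquad \mathrm{depth}=\min_{|u|=1}\max_{i\in B}v_i^Tu.$$

Both are positive, and the indices in $B$ give

$$\Lambda(w)\le\Lambda(w^*)-\mathrm{depth}\cdot|w-w^*|. \tag{5}$$

*Lemma 3:* For $\gamma>0$, $\ \Pr(w^*\text{ exists and }\mathrm{gap}<\gamma)\le2dL\gamma/\sigma$.

*Proof:* We may assume $\gamma\le\sigma$. Fix $\Psi$. For each $d$-set $B$ whose simplex has $0$ in its interior, let $O_B$ be the set of $\xi$ for which $B$ is the active set at the maximizer. These sets are disjoint. Let $O'_B\subseteq O_B$ be the part where $\mathrm{gap}\ge\gamma$.

Lowering $g_i$ by $\gamma$ for all $i\in B$ preserves $w^*$ and increases the gap by $\gamma$. So $\xi\mapsto\xi-(\gamma/\sigma)1_B$ maps $O_B$ into $O'_B$. It multiplies the Gaussian density by at least $1-(d\gamma/\sigma)(\|\xi\|_\infty+1)$. Therefore

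$$\Pr(O_B\setminus O'_B)\le(d\gamma/\sigma)\,\mathbb E\big[(\|\xi\|_\infty+1)1_{O_B}\big].$$

Sum over $B$. ■

The next lemma is the main step. It shows that tilting the objective has only a second-order effect on average.

*Lemma 4:* Let $W\ge1$ and $V(b)=\max_{|w|\le W}(\Lambda(w)+b^Tw)$. Let $h$ be an independent standard Gaussian vector in $\mathbb R^k$. For every $\rho>0$,

$$\mathbb E\,[V(\rho h)-V(0)]\le6d^2\tau^2W^2L\rho^2/\sigma.$$

*Proof: Step 1 (smoothing).* Fix $\kappa>0$ and write $s_i=g_i-\lambda-v_i^Tw$. Define

$$F(g,\Psi,b)=\max_{\lambda\in\mathbb R,\ |w|<W}\Big\{\lambda+b^Tw+\kappa\log\Big(1-\frac{|w|^2}{W^2}\Big)-\frac1{4\kappa^3}\sum_i(-s_i)_+^4\Big\}.$$

The objective is concave and tends to $-\infty$ at the boundary and at infinity, so the maximum is attained. At a maximizer, put $y_i=(-s_i/\kappa)_+^3$ and $z=Z^Ty$. The optimality conditions are

$$\sum_iy_i=1,\qquad b-\Psi^Tz=\frac{2\kappa w}{W^2-|w|^2}. \tag{6}$$

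Thus every $s_i\ge-\kappa$, and some $s_j\le-\kappa N^{-1/3}$. The negative Hessian in a direction $(\dot\lambda,\dot w)$ is therefore at least

$$2\kappa|\dot w|^2/W^2+3\kappa^{-1}N^{-2/3}(\dot\lambda+v_j^T\dot w)^2.$$

Hence the maximizer is unique. By the implicit function theorem, $(\lambda,w,y)$ is a $C^1$ function of $(g,\Psi,b)$, with derivatives of at most polynomial growth. This justifies the Gaussian integrations by parts below.

We have $\nabla_gF=y$ and $\nabla_bF=w$, and $F$ is convex and $W$-Lipschitz in $b$. Since $\lambda\le\Lambda(w)+\kappa$, we have $F\le V+\kappa$. Testing $\lambda=\Lambda(w)$ at interior points then shows that $F\to V$ as $\kappa\to0$.

Define

$$m_\kappa=\max_{|u|\le W}\#\{i:\ g_i-v_i^Tu\le\Lambda(u)+2\kappa\}.$$

This number does not depend on $b$. At most $m_\kappa$ indices have $s_i<\kappa$, and they include the support of $y$. By Lemma 2 and compactness, almost surely $m_\kappa\le d$ for all small $\kappa$.

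*Step 2 (a divergence identity).* Let $D_x=\sum_iZ_{ix}\,\partial/\partial g_i$. When (6) and the definition of $y$ are linearized, a variation of the data enters only through $\dot g-Z\dot\Psi w$ and $\dot b-\dot\Psi^Tz$. So every smooth function $f$ of $(w,y)$ satisfies

$$\frac{\partial f}{\partial\Psi_{xj}}=-w_jD_xf-z(x)\frac{\partial f}{\partial b_j}. \tag{7}$$

Since $z(x)=D_xF$ and $w_j=\partial F/\partial b_j$, we also have $\partial z(x)/\partial b_j=D_xw_j$. Apply (7) to $f=z(x)w_j$ and sum over $x$ and $j$:

$$\operatorname{div}_\Psi(zw^T)=-|w|^2\sum_xD_xz(x)-2\sum_{x,j}z(x)w_jD_xw_j-|z|^2\Delta_bF,$$

where $\Delta_b$ is the Laplacian in $b$. The first two terms add up to $-\sum_xD_x(|w|^2z(x))$. Consequently

$$|z|^2\Delta_bF=-\operatorname{div}_\Psi(zw^T)-\operatorname{div}_g(|w|^2Zz). \tag{8}$$

*Step 3 (discarding slack constraints).* The field $|w|^2Zz$ may have very many nonzero coordinates, so we truncate it. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and $0$ on $[\kappa,\infty)$. Set

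$$Y_i=\big(|w|^2(Zz)_i+2W^2\big)\chi(s_i).$$

Each of $z$ and $z_i$ is a difference of two distributions. So $\|z\|_1\le2$ and $|(Zz)_i|\le2$, and the factor in parentheses lies in $[0,4W^2]$. We claim that

$$\frac{\partial Y_i}{\partial g_i}\le\frac{\partial\,(|w|^2(Zz)_i)}{\partial g_i}.$$

If $s_i\le0$, the two sides are equal. If $s_i>0$, then $(\lambda,w,y)$ is locally independent of $g_i$. The right side is then zero, and the left side is a nonnegative multiple of $\chi'(s_i)\le0$. Hence (8) gives

$$|z|^2\Delta_bF\le-\operatorname{div}_\Psi(zw^T)-\operatorname{div}_gY.$$

*Step 4 (integration).* For each fixed $b$, Gaussian integration by parts yields

$$\mathbb E[|z|^2\Delta_bF]\le-\frac1\sigma\mathbb E[z^TGw+\xi^TY]\le A_\kappa,$$

where $A_\kappa=\big(2WdL+4W^2\,\mathbb E[m_\kappa\|\xi\|_\infty]\big)/\sigma$. Since $\Delta_bF\ge0$, Lemma 1 gives

$$\mathbb E[1_{\{m_\kappa\le d\}}\Delta_bF]\le d\tau^2A_\kappa.$$

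For fixed $(g,\Psi)$, convexity and integration by parts in $h$ give

$$0\le\mathbb E_h[F(\rho h)-F(0)]\le\mathbb E_h[\rho h^T\nabla_bF(\rho h)]=\rho^2\,\mathbb E_h\Delta_bF(\rho h).$$

Multiply by $1_{\{m_\kappa\le d\}}$, take expectations, and let $\kappa\to0$. Dominated convergence gives $\limsup A_\kappa\le6W^2dL/\sigma$, and Fatou's lemma finishes the proof. ■

*Lemma 5:* Let $W\ge1$, $0<\gamma\le1$ and $\rho>0$. Consider the event that $\mathcal E$ holds, $w^*$ exists with $|w^*|\le W$, and either $\mathrm{gap}<\gamma$ or $\mathrm{depth}<\rho$. Its probability is at most

$$\frac{2dL\gamma}{\sigma}+\frac{1248\,d^2\tau^2W^2L\rho}{\sigma\gamma}.$$

*Proof:* By Lemma 3, it suffices to treat the case $\mathrm{gap}\ge\gamma$ and $\mathrm{depth}<\rho$. Choose a unit vector $u$ with $v_i^Tu<\rho$ for all $i\in B$, and put $w'=w^*+\gamma u/4$. For $i\notin B$, the value $g_i-v_i^Tw$ falls by at most $\gamma$ in this step. So $\Lambda(w')\ge\Lambda(w^*)-\rho\gamma/4$.

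Define $V$ with radius $2W$. Testing $w^*$ and $w'$ gives

$$V(\rho h)-V(0)\ge\rho h^Tw^*+\frac{\rho\gamma}4(h^Tu-1)_+.$$

Since $\mathbb E(h^Tu-1)_+>1/13$, we obtain $\mathbb E_h[V(\rho h)-V(0)]\ge\rho\gamma/52$. This conditional expectation is always nonnegative, so Markov's inequality and Lemma 4 give the second term. ■

*Lemma 6:* The probability that $\mathcal E$ holds and $\Lambda$ has no maximizer of norm at most $W$ is at most $152\,d^2\tau^2/(\sigma W)$.

*Proof:* Fix a deterministic stationary policy, with transition matrix $P$ and a stationary distribution $\pi$. On the event in question, $\Lambda(w)\ge\Lambda(0)\ge-2$ for some $|w|>W$, so all $v_i^Tw\le4$. With $u=w/|w|$ and $\delta=4/W$, the vector $f=(I-P)\Psi u$ satisfies $f\le\delta e$. As $\pi^Tf=0$, we have $\sum_x\pi(x)|f(x)|\le2\delta$.

For $|D|\le d$, let $t$ be the expected time to leave $D$ under $P$. Then $(I-P)t$ equals $1$ on $D$ and is at least $-\tau$ elsewhere. Averaging under $\pi$ gives $\pi(D^c)\ge1/(1+\tau)\ge1/(2\tau)$.

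Independently of the noise, draw a set $X$ of $k$ states one at a time, each from $\pi$ conditioned on being new. Each draw has law at most $2\tau\pi$. By Markov's inequality, $\|f_X\|_\infty\le8k\tau\delta$ with probability at least $1/2$ over $X$.

The matrix $(I-P_{XX})^{-1}$ is nonnegative, with row sums at most $\tau$. So in that case the $k\times k$ matrix

$$M=\Psi_X-(I-P_{XX})^{-1}P_{XX^c}\Psi_{X^c}$$

satisfies $|Mu|=|(I-P_{XX})^{-1}f_X|\le8k^{3/2}\tau^2\delta$.

Given $X$ and $\Psi_{X^c}$, the matrix $M$ is a fixed matrix plus independent Gaussian entries of variance $\sigma^2$. By [11, Theorem 3.3], the least singular value of such a matrix is at most $a$ with probability at most $2.35\sqrt k\,a/\sigma$. The probability we are bounding is therefore at most $2\cdot2.35\cdot8k^2\tau^2\delta/\sigma$, which proves the claim. ■

*Proof of Theorem 1:* Choose

$$W=\frac{608\,d^2\tau^2}{\sigma\eta},\qquad \gamma=\frac{\sigma\eta}{8dL},\qquad \rho=\frac{\sigma\eta\gamma}{4992\,d^2\tau^2W^2L}.$$

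By Lemmas 5 and 6, with probability at least $1-\eta$ we have $\mathcal E$, $|w^*|\le W$, $\mathrm{gap}\ge\gamma$ and $\mathrm{depth}\ge\rho$. This event does not involve $\alpha$. Put $\lambda^*=\Lambda(w^*)$ and $\delta=2(1-\alpha)$. For a suitable $C$, condition (4) implies $\delta\le\rho\gamma/(18W)$.

With $\lambda=(1-\alpha)r_0$, the constraints of (1) are $\lambda+\tilde v_i^Tw\le g_i$, where $\tilde v_i=\psi(x)-\alpha\Psi^TP_i$. Here $|\tilde v_i|\le4$ and $|\tilde v_i-v_i|\le\delta$. Hence

$$\max_{i\in B}\tilde v_i^Tu\ge\rho|u|/2\qquad\text{for all }u. \tag{9}$$

So the $\tilde v_i$, $i\in B$, form a simplex with $0$ in its interior. Let $(\lambda',w')$ make the constraints in $B$ tight. Then

$$|\lambda'-\lambda^*+\tilde v_i^T(w'-w^*)|\le\delta W\qquad(i\in B).$$

Averaging with the barycentric coordinates of $0$ gives $|\lambda'-\lambda^*|\le\delta W$. Then (9) gives $|w'-w^*|\le4\delta W/\rho$. Every other slack changes by at most $2\delta W+16\delta W/\rho\le\gamma$, so $(\lambda',w')$ is feasible.

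By (9), every feasible $(\lambda,w)$ satisfies $\lambda\le\lambda'-\rho|w-w'|/2$. Also,

$$(1-\alpha)(\Phi r)(x)=\lambda+(1-\alpha)\psi(x)^Tw,$$

and $(1-\alpha)|\psi(x)|\le\delta\le\rho/2$. Thus $(\lambda',w')$ maximizes $(\Phi r)(x)$ for every $x$. ■

*Proof of Theorem 2:* Let $\gamma=\tau W\sqrt{d/H}$. We may assume $\gamma\le1$, since otherwise the bound exceeds one. Then $(1-\alpha)\tau\le1/2$.

Define $v_i$ and $\Lambda$ using the transitions $P'_i=\alpha P_i+(1-\alpha)\nu$. The function $t$ of Lemma 1 satisfies $t(x)-t^TP'_i\ge1/2$ on $D$. So the new escape time is at most $2\tau$.

With $\lambda=(1-\alpha)\nu^T\Phi r$, the constraints of (1) become $\lambda\le\Lambda(w)$. Solving (1) with $c=\nu$ is therefore the same as maximizing $\Lambda$. Moreover,

$$(1-\alpha)(\Phi r)(x)=\lambda+(1-\alpha)(\psi(x)-\Psi^T\nu)^Tw.$$

By (5), the ALP is pointed on $\mathcal E$ whenever $\mathrm{depth}\ge4/H$. Apply Lemma 5 with $\rho=4/H$. ■

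## VI. Proofs of the results in Section III-C

*Proof of Proposition 1:* Sufficiency is [3, Proposition 4]. Conversely, take $f_1,f_2$ in the span. Make all states absorbing, with cost $(1-\alpha)\max(f_1,f_2)$. Feasibility then means $\Phi r\le\max(f_1,f_2)$, so the greatest element equals $\max(f_1,f_2)$. The span is thus closed under maxima and minima.

Fix $x$. For each $x'$ with $\psi(x')\ne\psi(x)$, choose $f_{x'}$ in the span with $f_{x'}(x)=1$ and $f_{x'}(x')=0$. The minimum of $e$ and all the $(f_{x'})_+$ is the indicator of $\{\psi=\psi(x)\}$. These indicators lie in the span and generate it. ■

*Proof of Theorem 3:* Translating $\psi$ does not change the span, so assume $K=-K$. The constraints are $r_0+p_i^Tw\le Hg_i$, where

$$p_i=H(\psi(x)-\alpha\Psi^TP_i)\in(2H-1)K.$$

For almost every $g$, no point has more than $d$ tight constraints. A greatest element maximizes $r_0+\psi(x)^Tw$ for every $x$. By duality, $K$ then lies in the convex hull of the tight $p_i$. Since $K$ has nonempty interior, this hull is a simplex with $d$ vertices.

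Let $\beta_i$ be the barycentric coordinates of $0$. The point $-p_i/(2H-1)$ is in $K$, so its $i$th coordinate $\beta_i-(1-\beta_i)/(2H-1)$ is nonnegative. This gives $\beta_i\ge1/(2H)$. Summing over $i$ yields $d\le2H$. ■

*Proof of Theorem 4:* Let $\psi_{\rm av}$ be the average of $\psi$, and put $\lambda=(1-\alpha)r_0-\alpha\psi_{\rm av}^Tw$. The constraints become $\lambda+\psi(x)^Tw\le g(x)$, and

$$(1-\alpha)(\Phi r)(x)=\lambda+\big(\alpha\psi_{\rm av}+(1-\alpha)\psi(x)\big)^Tw.$$

Feasible points are the affine functions lying below the polytope $\Pi_n=\operatorname{conv}\{(\psi(x),g(x))\}\subset\mathbb R^d$. The ALP is therefore pointed exactly when

$$K_n=\alpha\psi_{\rm av}+(1-\alpha)\operatorname{conv}\psi(S)$$

lies in the projection of a single lower facet of $\Pi_n$.

The asymptotics of Gaussian maxima, applied to support functions, show that $\Pi_n/\sqrt{2\log n}$ tends to the unit ball in probability. Likewise, $K_n$ tends to the ball of radius $\theta$ about $0$. It remains to find the limiting distance from $0$ to the boundary of the projected facet that contains it.

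That facet is the one through which the downward ray from the origin leaves $\Pi_n$. The distance $t$ from the origin to its hyperplane tends to infinity in probability. We use the affine Blaschke–Petkantschin formula [12, Theorem 7.2.7] in the following form. Given the hyperplane spanned by $d$ independent standard Gaussian points, their positions $Q=(q_1,\dots,q_d)$ relative to its point nearest the origin have density proportional to $\operatorname{vol}(Q)\prod_ie^{-|q_i|^2/2}$.

Whether the remaining points lie on the origin's side is independent of $Q$, given the hyperplane. The hyperplane has uniform orientation, so the ray meets it at a point $q$ with density proportional to $(1+|q|^2/t^2)^{-d/2}$. Given $t$, the facet and the hitting point thus have, up to rotation, joint density proportional to

$$\operatorname{vol}(Q)\prod_ie^{-|q_i|^2/2}\;1_{\{q\in\operatorname{conv}Q\}}\,(1+|q|^2/t^2)^{-d/2}.$$

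As $t\to\infty$, this law converges in total variation, by dominated convergence. In the limit, $Q$ is the simplex of the theorem and $q$ is uniform in it. (Such volume-weighted Gaussian simplices are studied in [13].) The tilt of the facet is $\arctan(|q|/t)\to0$, so the projection is asymptotically isometric. A uniform point of the simplex is farther than $\theta$ from its boundary with probability $(1-\theta/r_{\rm in})_+^{d-1}$. This is continuous in $\theta$, which proves the limit.

For the bounds, let $\ell_i$ be the heights of the simplex, so that $1/r_{\rm in}=\sum_i1/\ell_i$. Take an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^d$ whose first vector is proportional to $e_i-\mathbf 1/d$. The corresponding combinations of the vertices form a $k\times k$ Gaussian matrix, reweighted by its squared determinant. The distance from its first row to the span of the others has the $\chi_3$ law, and it equals $\sqrt{(d-1)/d}\,\ell_i$.

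Hence $\mathbb E[1/\ell_i]\le1$ and $\mathbb E\ell_i\le3$. It follows that $\mathbb E[1/r_{\rm in}]\le d$. Since $r_{\rm in}\le d^{-2}\sum_i\ell_i$, we also have $\mathbb Er_{\rm in}\le3/d$. Both bounds now follow from $1-du\le(1-u)_+^{d-1}\le1/(du)$ for $u>0$. ■

## VII. Conclusions

Partitions are the only architectures containing the constants that make the cost vector irrelevant for all MDPs. For a given MDP with finite escape time, slightly perturbed costs and features make it irrelevant at a horizon that depends only polylogarithmically on the size of the problem. In that regime, improving the policy requires changing the features, the constraints or the discount factor.

The exponents are not tight. The power of $d$ in the required horizon is $2$ in the Gaussian model, against $3$ in Theorem 2 and $10$ in Theorem 1. Those two theorems also do not cover unperturbed features, such as the polynomials in the queueing experiment of [3].

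## References

[1] P. J. Schweitzer and A. Seidmann, *Generalized Polynomial Approximations in Markovian Decision Processes*, J. Math. Anal. Appl., Vol. 110, 1985.

[2] D. P. de Farias and B. Van Roy, *The Linear Programming Approach to Approximate Dynamic Programming*, Operations Research, Vol. 51, 2003.

[3] D. P. de Farias and T. Weber, *Choosing the Cost Vector of the Linear Programming Approach to Approximate Dynamic Programming*, IEEE Conference on Decision and Control, 2008.

[4] P. Pakiman, S. Nadarajah, N. Soheili and Q. Lin, *Self-guided Approximate Linear Programs*, arXiv:2001.02798.

[5] S. Li, A. A. Cire, A. Diamant and V. Sarhangian, *Dual-Based Weight Selection for Approximate Linear Programming*, arXiv:2608.24629.

[6] D. P. de Farias and B. Van Roy, *Approximate Linear Programming for Average-Cost Dynamic Programming*, Advances in Neural Information Processing Systems, 2002.

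[7] D. A. Spielman and S.-H. Teng, *Smoothed Analysis of Interior-Point Algorithms: Termination*, arXiv:cs/0301019.

[8] E. Bach and S. Huiberts, *Optimal Smoothed Analysis of the Simplex Method*, arXiv:2504.04197.

[9] E. Bach, A. E. Black, S. Huiberts and S. Kafer, *Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book*, arXiv:2510.21613.

[10] B. Loff and M. Skomra, *Smoothed Analysis of Deterministic Discounted and Mean-Payoff Games*, arXiv:2402.03975.

[11] A. Sankar, D. A. Spielman and S.-H. Teng, *Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices*, SIAM J. Matrix Anal. Appl., Vol. 28, 2006.

[12] R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, 2008.

[13] A. Gusakova, Z. Kabluchko and C. Thäle, *The β-Delaunay Tessellation II: The Gaussian Limit Tessellation*, Electronic Journal of Probability, Vol. 27, 2022.
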